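# Differential Gradient Diversity: the Exact Threshold for Large-Batch Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Large batches often produce models that fit the training data well and generalize poorly. Yin et al. showed that, on smooth convex losses, this cannot happen while the batch-size stays below a bound $B^*$ set by the *differential gradient diversity* of the data. We prove that $B^*$ is the exact threshold, including its constant. We also determine the worst-case penalty for crossing it, up to universal constant factors, as a function of the batch-size and the diversity. In particular, there is a smooth convex problem with $n$ samples and $O(n\log n)$ parameters on which every batch-size up to $1.01B^*$ reaches training error $O(n^{-1/2})$. Its test error is $\tilde O(n^{-1/2})$ for every batch-size up to $B^*$, and $\Omega(1)$ at $1.01B^*$. In the worst case, re-tuning the step-size leaves a polynomial gap, while early stopping removes it.

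## 1 Introduction

The usual way to spread stochastic gradient descent (SGD) over more workers is to increase the batch-size $B$ while keeping the step-size per sample fixed [2]. This works over a range of batch-sizes. Beyond that range, the test error can deteriorate even when training succeeds [3]. Experiments disagree on whether this *generalization gap* is intrinsic or comes from poor tuning [4, 5].

Yin et al. [1] proposed two quantities to explain the useful range. *Gradient diversity* measures how dissimilar the per-sample gradients are, and it guarantees that mini-batch SGD trains as fast as serial SGD. *Differential gradient diversity* measures the same for differences of gradients, and it guarantees that mini-batch SGD generalizes as well as serial SGD up to a batch-size $B^*$. They proved a converse for training, but their evidence for a converse on generalization was experimental.

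Such a converse could fail for two reasons. The bound $B^*$ marks the loss of *mean-square* stability, and typical runs of SGD can remain stable beyond that point. Moreover, an unstable algorithm need not overfit. This leads to the question we study:

*Does generalization really break down at the differential gradient diversity bound, and by how much?*

**Our Contributions:** We answer this question for smooth convex losses.

We prove a test error bound that holds at every batch-size. It is the usual bound plus an explicit penalty, which vanishes exactly when $B\le B^*$. Diversity continues to help beyond $B^*$: differential gradient diversity $q$ reduces the penalty by a factor of at least $\sqrt q$. To obtain this factor, we replace $q$ training points at a time instead of one.

We then show that the penalty is attained, up to a universal constant, for arbitrarily small relative violations of the bound once $n$ is large. The hard problems can have high gradient diversity, so the training guarantee is that of serial SGD and only the test error suffers. To our knowledge, this is the first proof of a large-batch generalization gap for smooth convex learning with an exact critical batch-size.

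Finally, we examine two remedies, step-size tuning and early stopping. All of our lower bounds are worst-case statements, and we make no claim about neural networks.

## 2 Related work

**Mini-batch SGD.** Critical batch-sizes for the training error are derived in [1, 6, 7]. Mean-square stability of linearized SGD is studied in [8]. See [9] for the difference between this notion and the stability of typical runs.

**Generalization and stability.** Hardt et al. [11] used algorithmic stability [10] to bound the generalization error of $T$ serial updates with step-size $\gamma$ by $O(\gamma T/n)$, for $\beta$-smooth convex losses with $\gamma\beta\le2$. Yin et al. [1] extended this to $B\le B^*$, and Nikolakakis et al. [12] treat general batch schedules at small step-sizes. Without smoothness, Bassily et al. [13] obtain an additional term $\gamma\sqrt T$. Our upper bound builds on these recursions, and on the way Lei and Ying [14] combine mean-square stability with smoothness. None of these works quantifies the effect of diversity beyond $B^*$.

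**Overfitting in convex learning.** Feldman [15] used codes to construct bad empirical risk minimizers in linear dimension. On non-smooth losses, gradient descent can be steered to such points [16, 17, 18], and so can multi-pass SGD [19]. The work of Vansover-Hager et al. [19] is the closest to our lower bound. It treats serial SGD and leaves the smooth setting open. Smooth lower bounds are known for sharpness-aware methods [20]. We borrow Feldman's use of codes. We also borrow from [17, 18, 19] the idea of recording the sample in the iterate and decoding it with a small term in the loss.

**Large step-sizes.** It is known from the catapult and self-stabilization mechanisms [21, 22] that an unstable oscillation can push the iterate along a flat direction. Our construction uses this effect. The new difficulty is to make it occur exactly at $B^*$ while the diversity condition holds at every pair of models.

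## 3 Problem Setup

A *problem* is a distribution $\mathcal D$ together with a loss $f(w;z)$ that is convex, $1$-Lipschitz and $\beta$-smooth in $w\in\mathbb R^d$. We assume that the population risk $R(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$ has a minimizer $w^*$ with $\|w^*\|\le1$. Norms are Euclidean, and other normalizations follow by rescaling. For a sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$, we write $f_i=f(\cdot\,;z_i)$ and $F_S=\frac1n\sum_i f_i$.

**Mini-batch SGD.** Fix a budget of $T\ge\max\{n,B\}$ gradients, and let $K=\lfloor T/B\rfloor$. Draw indices $s_1,\dots,s_T$ independently and uniformly from $[n]$. As in [1], the step-size multiplies the *sum* of the gradients:
$$w_0=0,\qquad w_{k+1}=w_k-\gamma\sum_{t=kB+1}^{(k+1)B}\nabla f_{s_t}(w_k).$$
The output is $\bar w=\frac1K\sum_{k<K}w_k$, and its errors are
$$\epsilon_{\rm train}=\mathbb E\Big[F_S(\bar w)-\min_{\|u\|\le1}F_S(u)\Big],\qquad \epsilon_{\rm test}=\mathbb E\,R(\bar w)-R(w^*).$$

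**Definition 1 (diverse problem).** Let $1\le q\le b\le n$. A problem is *$(b,q)$-diverse*, for given $n,T,B,\gamma$, if with probability at least $1-T^{-4}$ both of the following hold:
$$\|\nabla F_S(w)-\nabla F_S(w')\|^2\le\frac1q\cdot\frac1n\sum_{i}\|\nabla f_i(w)-\nabla f_i(w')\|^2\quad\text{for all }w,w',\tag{1}$$
$$\|\nabla F_S(w_k)\|^2\le\frac1b\cdot\frac1n\sum_i\|\nabla f_i(w_k)\|^2\quad\text{for all }k<K.\tag{2}$$

In the notation of [1], these conditions read $\overline B_S(w,w')\ge q$ and $B_S(w_k)\ge b$. We call $q$ the differential gradient diversity and $b$ the gradient diversity. We require (2) only at the visited iterates, since the convergence argument uses it only there. Every problem is $(1,1)$-diverse.

## 4 Differential Gradient Diversity and Test Error

### 4.1 The Critical Batch-size

Define
$$\nu=1+\frac{B-1}{b},\qquad \kappa=\gamma\beta\Big(1+\frac{B-1}{q}\Big),\qquad \delta=\max\Big\{0,\,1-\frac2\kappa\Big\}.$$
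Apart from a term $1/(n-1)$, the stability condition of [1] is $\kappa\le2$. Equivalently,
$$B\le B^*:=1+q\Big(\frac{2}{\gamma\beta}-1\Big).$$
Thus $\delta\in[0,1)$ measures how far the batch-size exceeds $B^*$.

**Definition 2 (baseline and penalty).**
$$\epsilon_0=\frac1{\gamma T}+\gamma\nu+\frac{\gamma T}{n},\qquad \tau=\gamma\sqrt{\frac{\delta\nu T}{q}},\qquad \Phi=\min\{\tau,\ \beta\tau^2\}.$$

When $B\le b$, the baseline $\epsilon_0$ is within a factor of two of its value for serial SGD. Our main result is the following.

**Theorem 1 (informal).** *After $\Omega(\log n)$ passes over the data, the worst-case test error over $(b,q)$-diverse problems lies between $c\,\Phi$ and $C(\epsilon_0+\Phi)$, for universal constants $c,C>0$.*

The two bounds agree whenever the penalty is at least the baseline. We now state them precisely.

### 4.2 Test Error at Every Batch-size

**Theorem 2 (upper bound).** *There is a universal constant $C$ such that every $(b,q)$-diverse problem satisfies*
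$$\epsilon_{\rm train}\le\frac1{\gamma T}+\gamma\nu,\qquad \epsilon_{\rm test}\le C(\epsilon_0+\Phi).$$

The proof is in Appendix A. Beyond $B^*$, runs on neighboring samples can drift apart by $\gamma\sqrt{\delta\nu T}=\sqrt q\,\tau$, so the usual stability argument loses a factor $\sqrt q$. However, this part of the drift does not grow if we replace $q$ points instead of one. The average loss of those $q$ points has gradients of size only $O(1/\sqrt q)$, which recovers the factor.

### 4.3 Worst-case Optimality of the Critical Batch-size

**Theorem 3 (lower bound).** *There are universal constants $c,C_0>0$ with the following property. Suppose that $B>B^*$, $1/T\le\gamma\le1$, $q\le b\le q+B$, and*
$$T\ge C_0\,n\log T,\qquad B\le\frac{\delta n}{C_0\log T},\qquad n\ge\Big(\frac{C_0\,q\log T}{\delta}\Big)^{C_0}.\tag{3}$$
*Then there is a $(b,q)$-diverse problem of dimension $O(nq^5\delta^{-3}\log T)$ with*
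$$\epsilon_{\rm test}\ge c\,\Phi .$$
*The same bound holds for the last iterate. The problem remains $(b,q)$-diverse when it is run with any smaller batch-size.*

The proof is in Appendix B. The loss has three main parts.

- A *memory* records which points have been drawn. Once all have been seen, it perturbs the iterate by a polynomially small amount along a codeword determined by $S$.
- An *oscillator* amplifies this perturbation. Each data point has curvature on a random subspace of relative dimension about $1/q$. This provides the diversity. It also makes the norm of the update concentrate, so typical runs become unstable exactly at the mean-square threshold. The oscillation stays small, but it steadily pushes a second group of parameters along the codeword.
- A *trap* acts on that second group. Along the codeword, it vanishes on every training point and is large on at least half of the population.

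Theorems 2 and 3 together give the generalization gap on a single problem.

**Corollary 1 (generalization gap).** *Fix $\beta>0$, $q\ge1$ and $\zeta\in(0,1]$. Let $T=\lceil2C_0n\log n\rceil$, $\gamma=T^{-1/2}$ and $B=\lceil(1+\zeta)B^*\rceil$. For all large $n$, there is a $(B,q)$-diverse problem of dimension $O(n\log n)$ on which:*

1. *every batch-size up to $B$ gives $\epsilon_{\rm train}\le3/\sqrt T$;*
2. *every batch-size up to $B^*$ gives $\epsilon_{\rm test}=O(\sqrt{\log n/n})$;*
3. *batch-size $B$ gives $\epsilon_{\rm test}\ge c'\min\{\sqrt{\zeta/q},\ \beta\zeta/q\}$, for a universal $c'>0$.*

## 5 Can the Gap Be Closed?

**Tuning the step-size.** A smaller step-size raises $B^*$ but slows training. With a fixed budget, no choice avoids both costs.

**Corollary 2 (tuned step-size).** *Fix $\beta$ and $q$. Let $T=\lceil2C_0n\log n\rceil$ and $T/\sqrt n\le B\le T^{2/3}$. For all large $n$,*
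$$\inf_{0<\gamma\le1}\ \sup_{(B,q)\text{-diverse problems}}\epsilon_{\rm test}=\Theta(B/T),$$
*with constants depending only on $\beta$ and $q$.*

Over this range, the tuned test error rises from $n^{-1/2}$ to $\tilde\Theta(n^{-1/3})$, while the tuned training error stays at most $3/\sqrt T$. Both corollaries are proved in Appendix C.

**Early stopping.** For a bounded number of passes, gradient diversity alone controls the test error.

**Theorem 4 (early stopping).** *If $T\le\frac12n\log n$, then every $(b,1)$-diverse problem satisfies $\epsilon_{\rm test}\le28\,e^{T/n}\epsilon_0$.*

The proof is in Appendix A.4. In particular, the $\Omega(\log n)$ passes in Corollary 1 are necessary.

## 6 Conclusion and Open Problems

For multi-pass training on smooth convex losses, differential gradient diversity determines the batch-size at which worst-case generalization fails. It also controls the size of the failure. High gradient diversity guarantees fast training but does not prevent the gap.

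Our hard problems are artificial, and they depend on $n,T,B$ and $\gamma$. It remains open whether a natural family of losses shows the same transition, and whether the transition persists under a dimension-free bound on third derivatives. We also do not know whether the factor $e^{T/n}$ in Theorem 4 is tight.

# Appendix

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. We often use $T/2\le KB\le T$.

## A Upper Bounds

### A.1 Notation and Training Error

Let $\eta=T^{-4}$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Define the centered loss
$$\tilde f(w;z)=f(w;z)-f(w^*;z)-\langle\nabla f(w^*;z),w-w^*\rangle,$$
and let $\tilde F_S$ be its average over $S$. The centered loss is nonnegative, convex, $\beta$-smooth and $2$-Lipschitz. Since $\nabla R(w^*)=0$, its mean is $R(w)-R(w^*)$. Hence
$$\sigma^2(w):=\mathbb E_z\|\nabla\tilde f(w;z)\|^2\le\min\{4,\ 2\beta(R(w)-R(w^*))\}.\tag{4}$$
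We also have
$$\mathbb E\|\nabla F_S(w_k)\|^2\le\frac2b,\qquad \|\nabla R(w)\|^2\le\frac{\sigma^2(w)}q+4\eta.\tag{5}$$
The first bound follows from (2). The second follows from (1) and Jensen's inequality, because $\nabla R(w)=\mathbb E[\nabla F_S(w)-\nabla F_S(w^*)]$.

**Lemma 1.** *We have $\epsilon_{\rm train}\le\frac1{\gamma T}+\gamma\nu$ and $\mathbb E\tilde F_S(\bar w)\le3\epsilon_0$.*

*Proof.* By (5), the summed batch gradient has second moment at most $B+2B(B-1)/b\le2B\nu$. As in [1], for any $u$ depending only on $S$,
$$\mathbb E\|w_{k+1}-u\|^2\le\mathbb E\|w_k-u\|^2-2\gamma B\,\mathbb E[F_S(w_k)-F_S(u)]+2\gamma^2B\nu.\tag{6}$$
Summing over $k$ and using convexity gives the first claim.

Let $\rho=\max_{k\le K}\|w_k-w^*\|_{L^2}$. Since $\|\nabla F_S(w^*)\|_{L^2}\le n^{-1/2}$, convexity gives $\mathbb E[F_S(w_k)-F_S(w^*)]\ge-\rho/\sqrt n$. Then (6) with $u=w^*$ yields
$$\rho^2\le1+2\gamma T\rho/\sqrt n+2\gamma^2T\nu,$$
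so $\rho^2\le4\gamma T\epsilon_0\le4n\epsilon_0^2$. Therefore $\mathbb E\tilde F_S(\bar w)\le\epsilon_{\rm train}+\rho/\sqrt n\le3\epsilon_0$. ∎

### A.2 Replacing $q$ Points

Let $J\subseteq[n]$ be an independent, uniformly random set of size $\lceil q\rceil\le2q$. Form $S'=(z_i')$ by replacing the points indexed by $J$ with fresh ones. Let $w_k'$ and $\bar w'$ come from the run on $S'$ with the same indices $s_t$. We use two facts:

- $J$ is independent of $S'$ and the run on $S'$, and likewise of $S$ and the run on $S$.
- Given $J$, the points $(z_i)_{i\in J}$ are independent of the run on $S'$.

**Lemma 2.** *For all $k<K$, we have $\|w_k-w_k'\|_{L^2}\le C\sqrt q\,(\tau+\gamma T/n)$.*

*Proof.* Fix $k$, and write $\Delta_k=w_k-w_k'$ and
$$A_i=\nabla f(w_k;z_i)-\nabla f(w_k';z_i),\qquad Z_i=\nabla f(w_k';z_i)-\nabla f(w_k';z_i').$$
Both have norm at most $2$, and $Z_i=0$ for $i\notin J$. Let $\bar A,\bar Z$ be their averages over $[n]$, and let $A,Z$ be their sums over the batch. Then $\Delta_{k+1}=\Delta_k-\gamma A-\gamma Z$.

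By the second fact and (5), the average of $\nabla f(w_k';z_i)$ over $J$ has second moment at most $\sup\|\nabla R\|^2+1/q\le9/q$. By the first fact and (5), the average of $\nabla f(w_k';z_i')$ over $J$ has second moment at most $2/b+1/q\le3/q$. Thus
$$\|\bar Z\|_{L^2}\le10\sqrt q/n.$$
Since $\bar A=\nabla F_S(w_k)-\nabla F_{S'}(w_k')-\bar Z$, we get $\mathbb E\|\bar A\|^2\le C/b$. Hence
$$\mathbb E\|A\|^2\le4B+B(B-1)\mathbb E\|\bar A\|^2\le CB\nu.$$

Let $\mathbb E_k$ denote expectation over the current batch, and let $m_2=\frac1n\sum_i\|A_i\|^2$. Co-coercivity gives $\langle\Delta_k,\bar A\rangle\ge m_2/\beta$. If $S$ satisfies (1), then $\mathbb E_k\|A\|^2\le B(1+\frac{B-1}q)m_2$. In that case $2\gamma B\langle\Delta_k,\bar A\rangle\ge\frac2\kappa\gamma^2\mathbb E_k\|A\|^2$, and so
$$\mathbb E_k\|\Delta_k-\gamma A\|^2\le\|\Delta_k\|^2+\delta\gamma^2\mathbb E_k\|A\|^2.$$
If $S$ violates (1), the left side is at most $\|\Delta_k\|^2+4\gamma^2B^2$. This adds at most $4\gamma^2B^2\eta\le4\gamma^2B/n$ in expectation.

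The draws in a batch are independent, so
$$\mathbb E_k\|Z-B\bar Z\|^2\le\frac{4B|J|}n,\qquad |\mathbb E_k\langle A,Z-B\bar Z\rangle|\le\frac{8B|J|}n.$$
Now write $\Delta_{k+1}=[\Delta_k-\gamma A-\gamma(Z-B\bar Z)]-\gamma B\bar Z$. The bounds above give
$$\|\Delta_{k+1}\|_{L^2}\le\sqrt{\|\Delta_k\|_{L^2}^2+C\gamma^2B(\delta\nu+q/n)}+10\gamma B\sqrt q/n.$$
By induction, $\|\Delta_k\|_{L^2}\le C\gamma\sqrt{kB(\delta\nu+q/n)}+10\gamma kB\sqrt q/n$. The claim follows because $kB\le T$ and $\sqrt{T/n}\le T/n$. ∎

### A.3 Proof of Theorem 2

The training bound is in Lemma 1. Let $\tilde F_J$ be the average of $\tilde f(\cdot\,;z_i)$ over $i\in J$. By the second fact and convexity,
$$\epsilon_{\rm test}=\mathbb E\tilde F_J(\bar w')\le\mathbb E\tilde F_J(\bar w)+\|\nabla\tilde F_J(\bar w')\|_{L^2}\,\|\bar w-\bar w'\|_{L^2}.$$
By the first fact, $\mathbb E\tilde F_J(\bar w)=\mathbb E\tilde F_S(\bar w)\le3\epsilon_0$. By the second fact, (4) and (5),
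$$\mathbb E\|\nabla\tilde F_J(\bar w')\|^2\le\mathbb E\|\nabla R(\bar w')\|^2+\frac{\mathbb E\sigma^2(\bar w')}q\le\frac2q\min\{4,2\beta\epsilon_{\rm test}\}+4\eta.$$
Apply Lemma 2, noting that $q\eta\le1$ and $\sqrt{q\eta}\,\tau\le\gamma\nu$. We obtain
$$\epsilon_{\rm test}\le C\epsilon_0+C\tau\min\{1,\sqrt{\beta\epsilon_{\rm test}}\}.$$
This implies both $\epsilon_{\rm test}\le C(\epsilon_0+\tau)$ and $\epsilon_{\rm test}\le C(\epsilon_0+\beta\tau^2)$. ∎

### A.4 Proof of Theorem 4

Let $U$ be the number of indices that the algorithm never draws. Given the indices, the corresponding points are independent of $\bar w$. Since $\tilde f\ge0$, Lemma 1 gives
$$\mathbb E\Big[\frac Un\big(R(\bar w)-R(w^*)\big)\Big]\le3\epsilon_0.$$
We have $\mathbb EU\ge ne^{-T/(n-1)}\ge\frac n2e^{-T/n}$. So the event $\{U\ge\mathbb EU/2\}$ contributes at most $12e^{T/n}\epsilon_0$ to $\epsilon_{\rm test}$.

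The indicators counted by $U$ are pairwise negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. By Chebyshev's inequality, the complementary event has probability at most $8e^{T/n}/n$. We always have $R(\bar w)-R(w^*)\le1+\gamma T\le2n\epsilon_0$, so that event contributes at most $16e^{T/n}\epsilon_0$. ∎

## B Lower Bound

We prove Theorem 3. The universal constants are chosen in the following order: $c_1$ small, then $C_1$ large, then $C_0$ large.

### B.1 The Construction

**Parameters.** Set
$$\theta=c_1\delta,\quad Q=\lceil2q\rceil,\quad m=2n,\quad N=16m,\quad D=\lceil C_1q^5\delta^{-3}\log T\rceil,\quad \mu=T^{-5}/\gamma.$$
Let $p=\lfloor(1-\theta)D/q\rfloor/D$. Since $1/D\le\theta/q$, we have $1-2\theta\le pq\le1-\theta$. With $\bar\nu=1+(B-1)/q$, define $\beta_0$, $\alpha$ and $r$ by
$$\gamma\beta_0\big(1+(B-1)p\big)=\kappa_0:=2+\frac\delta{10},\qquad \alpha=\gamma\beta_0Bp,\qquad \beta_0r=c_1\sqrt{\nu/\bar\nu}.$$
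Then $2\le\gamma\beta_0\bar\nu\le3$ and $\beta_0/\beta\le(1+\delta/20)(1-\delta)/(1-2\theta)$. Together with (3), this gives
$$\beta_0\le(1-\delta/2)\beta,\qquad \frac B{B+q}\le\alpha\le2.1,\qquad \mu\le T^{-4},\qquad \mu\le\theta\beta_0.\tag{7}$$
Also, $r$ lies between $\frac13$ and $\frac12$ times $c_1\gamma\sqrt{\nu\bar\nu}$. Using $q\le b\le q+B$ and $q+B\le\delta T$, we get
$$\beta_0r\le c_1,\quad \frac{(\beta_0r)^2}q\le\frac{2c_1^2}b,\quad T^{-2}\le r\le\min\{\tau,B\},\quad \gamma\theta\beta_0r^2\ge\frac{c_1^3\,q\tau^2}{3T}.\tag{8}$$

**A code.** By the Gilbert–Varshamov bound, there are $2^m$ binary words of length $8m$ at pairwise distance at least $2m$. Append to each word its complement, and take supports. This gives sets $A_V\subseteq[N]$, indexed by $V\subseteq[m]$, with $|A_V|=N/2$ and $|A_V\cap A_{V'}|\le3N/8$ for $V\ne V'$.

Let $\mathcal C_j\subseteq\mathbb R^N$ be the convex cone generated by $\{\mathbf 1_{A_V}:V\ni j\}$. If $j\notin V$, then the vector $\mathbf 1_{A_V}-\frac34\mathbf 1$ has nonpositive inner product with every point of $\mathcal C_j$. Its inner product with $\mathbf 1_{A_V}$ is $N/8$, and its norm is $\sqrt{5N}/4$. Hence
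$$\operatorname{dist}\big(t\mathbf 1_{A_V}/\sqrt N,\ \mathcal C_j\big)\ge t/5\qquad\text{for }t\ge0\text{ and }j\notin V.\tag{9}$$

**Data and model.** A data point is $z=(P,h,j,\varsigma)$, with independent uniform components:

- an orthogonal projection $P$ of rank $pD$ in $\mathbb R^D$;
- a *class* $h\in[Q]$;
- a *label* $j\in[m]$;
- a sign $\varsigma\in\{\pm1\}$.

The model consists of $x=(x_1,\dots,x_N)\in(\mathbb R^D)^N$, of vectors $y_h\in\mathbb R^N$ and $a_h\in\mathbb R^m$ for each class $h$, and of a scalar $v$. We write $Px=(Px_1,\dots,Px_N)$.

**Loss.** In any dimension, let $H(u)=\|u\|^2/2$ for $\|u\|\le1$, and $H(u)=\|u\|-\frac12$ otherwise. Let $\phi(t)=H(\max\{t,0\})$, and define
$$g(\xi,t)=\beta_0r^2\Big[H(\xi/r)+\theta\,\phi\big(H(\xi/r)-t/\tau\big)\Big],\qquad \xi\in\mathbb R^D,\ t\in\mathbb R.$$

Let $\psi$ be a smooth radial function that equals $1$ on the ball of radius $1/8$ and vanishes outside the ball of radius $1/4$. It can be chosen so that it and its first two derivatives are bounded by a universal constant in every dimension. Fix a unit vector $e\in\mathbb R^D$. Fix numbers $\omega_0,\dots,\omega_T\in\{0,\pm1\}$, to be chosen in B.4, with $\omega_t=0$ for $t<T/8$. Define
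$$\Psi(x,a)=\psi\Big(\frac x{8T}\Big)\sum_{\mathbf n}\psi(T^5a-\mathbf n)\ \omega_{\|\mathbf n\|_1}\sum_{l\in A_{\operatorname{supp}\mathbf n}}\langle e,x_l\rangle,$$
where $\mathbf n$ ranges over the vectors in $\mathbb Z_{\ge0}^m$ with $\|\mathbf n\|_1\le T$. The loss is the sum of four terms:
$$\begin{aligned}
f^{\rm osc}&=\frac1N\sum_{l=1}^Ng\big(\sqrt N\,Px_l,\ \sqrt N\,y_{h,l}\big),\\
f^{\rm trap}&=\frac1{8\beta}H\big(2\beta\operatorname{dist}(y_h,\mathcal C_j)\big),\\
f^{\rm mem}&=\mu\Big[9T^2H\Big(\frac{(Px,a_h)}{3T}\Big)-T^{-12}\Psi(Px,a_h)\Big],\\
f^{\rm lin}&=\frac{\varsigma v}4-\mu\sum_{h'=1}^Qa_{h',j}.
\end{aligned}$$

**Lemma 3.** *This is a problem in the sense of Section 3, and $R(w)-R(w^*)\ge\mathbb E_zf^{\rm trap}(w;z)$ for all $w$.*

*Proof.* The function $\phi(H(\xi/r)-t/\tau)$ is convex, because $\phi$ is convex and nondecreasing. Since $r\le\tau$, it is $\sqrt2/r$-Lipschitz and $3/r^2$-smooth. So $f^{\rm osc}$ is convex and $2\beta_0r$-Lipschitz. It is the sum of a $\beta_0$-smooth function of $x$ and a $3\theta\beta_0$-smooth function.

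The trap is a Moreau envelope of $\frac14\operatorname{dist}(\cdot,\mathcal C_j)$. It is a convex, $\frac14$-Lipschitz, $\frac\beta2$-smooth function of $y_h$.

The summands of $\Psi$ have disjoint supports. So the gradient and Hessian of $\Psi$ have norm at most $CT^{11}\sqrt N\le T^{12}$. The support of $\Psi$ lies in the open ball of radius $3T$, where $9T^2H(\cdot/3T)$ has Hessian $I$. So $f^{\rm mem}$ is convex, $2\mu$-smooth and $4T^{-3}$-Lipschitz.

By (7) and (8), the total loss is convex and $1$-Lipschitz. Its smoothness constant is at most $\max\{\beta_0,\beta/2\}+5\theta\beta_0\le\beta$.

Let $w^*$ have $a_h=(Q/m)\mathbf 1$ for all $h$, and all other coordinates zero. Then $\|w^*\|^2=Q^3/m\le1$. The nonnegative terms $f^{\rm osc}$ and $f^{\rm trap}$ vanish at $w^*$. Since $\|T^5a_h\|>T+1$, the function $\Psi$ vanishes near $w^*$. Therefore the convex function $\mathbb E_z[f^{\rm mem}+f^{\rm lin}]$ has zero gradient at $w^*$. Both claims follow. ∎

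### B.2 The Trajectory and Its Diversity

Let $\mathcal G$ be the event that the following hold.

- **(E1)** $\|\frac1n\sum_iP_i\|\le1/q$, and $\frac1n\sum_i\langle u,(P_i-pI)u'\rangle^2\le2/D$ for all unit vectors $u,u'$.
- **(E2)** Each class contains at most $n/q$ sample points, and $|\frac1n\sum_i\varsigma_i|\le1/(2\sqrt b)$.
- **(E3)** Every index occurs among the first $\lceil T/8\rceil$ draws, and no class is drawn more than $2T/q$ times.

**Lemma 4.** $\mathbb P(\mathcal G)\ge1-T^{-4}$.

*Proof.* Conditions (E2) and (E3) follow from (3), Hoeffding's inequality and the coupon collector bound $ne^{-T/(8n)}$.

For (E1), note that $\mathbb EP=pI$. Write $(P-pI)u'=(\|Pu'\|^2-p)u'+u''$ with $u''\perp u'$. The variable $\|Pu'\|^2$ has a Beta distribution with variance $2p(1-p)/(D+2)$. The vector $u''$ has norm at most $\frac12$, and given $\|Pu'\|$ it is rotationally invariant in the orthogonal complement of $u'$. Hence $\mathbb E\langle u,(P-pI)u'\rangle^2\le1/D$.

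Now apply Hoeffding's inequality to each entry of $P_i$ and of $(P_i-pI)^{\otimes2}$. With probability at least $1-T^{-5}$, both sample averages are within $CD^2\sqrt{\log T/n}$ of their means in Frobenius norm. By (3), this is at most $1/D\le\theta/q$, which gives (E1). ∎

In the next recursion, and in B.3 and B.4, the index $i$ runs over the batch of iteration $k$. Starting from zero, define $\xi_k\in\mathbb R^D$ and $t_{h,k}\in\mathbb R$ by
$$\xi_{k+1}=\xi_k-\gamma\beta_0\sum_i\lambda_iP_i\xi_k+\omega_{kB}\sqrt N\,T^{-17}\sum_iP_ie,\tag{10}$$
$$t_{h,k+1}=t_{h,k}+\frac{\gamma\theta\beta_0r^2}\tau\sum_{i:\,h_i=h}\phi_i',\tag{11}$$
where
$$\phi_i'=\phi'\Big(H(P_i\xi_k/r)-\frac{t_{h_i,k}}\tau\Big)\in[0,1],\qquad \lambda_i=\frac{1+\theta\phi_i'}{\max\{1,\|P_i\xi_k\|/r\}}+\frac\mu{\beta_0}.$$
We call the last term of (10) the *seed*. Each $t_{h,k}$ is nonnegative and nondecreasing in $k$.

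**Lemma 5.** *Run SGD on this problem with any batch-size up to $B$, and use that batch-size in (10) and (11). Let $V$ be the set of labels in $S$. On $\mathcal G$, the iterate $w_k$ satisfies*
$$x_l=\mathbf 1\{l\in A_V\}\,\xi_k/\sqrt N,\qquad y_h=t_{h,k}\mathbf 1_{A_V}/\sqrt N,$$
*and conditions (1) and (2) hold.*

*Proof.* Let $\mathbf n$ count the labels drawn before the current iteration. We prove the formulas by induction, together with
$$\|T^5a_h-\mathbf n\|\le2T^{-4}\|\mathbf n\|_1<1/8.$$
The loss is $1$-Lipschitz, so $\|w_k\|\le T$. Hence the Huber term of $f^{\rm mem}$ is quadratic at $w_k$, and both relevant factors $\psi$ equal $1$ and have zero gradient.

A draw with label $j$ therefore adds the $j$-th basis vector to every $T^5a_h$. It makes one further change, of norm at most $T^{-5}\cdot2T$, in its own class. This preserves the bound on $a_h$.

If $\omega_{\|\mathbf n\|_1}\ne0$, then $\operatorname{supp}\mathbf n=V$ by (E3). So $\Psi$ only moves the blocks $x_l$ with $l\in A_V$. The trap has zero gradient on every sample point, since $y_h\in\mathcal C_j$ for $j\in V$. As $\nabla g(0,0)=0$, the coordinates with $l\notin A_V$ stay at zero. Those with $l\in A_V$ follow (10) and (11). This completes the induction.

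For the sample point $z_i$, let $\Pi_i$ be the projection that acts as $P_i$ on each $x_l$, as the identity on $(y_{h_i},a_{h_i})$, and as zero elsewhere. By (E1) and (E2), $\|\frac1n\sum_{i\le n}\Pi_i\|\le1/q$. For vectors $u_i$ in the range of $\Pi_i$ and any unit vector $u$, Cauchy–Schwarz gives
$$\Big\langle u,\frac1n\sum_{i\le n}u_i\Big\rangle=\frac1n\sum_{i\le n}\langle\Pi_iu,u_i\rangle\le\Big(\frac1{qn}\sum_{i\le n}\|u_i\|^2\Big)^{1/2}.\tag{12}$$
The linear term cancels in $\nabla f_i(w)-\nabla f_i(w')$, so this difference lies in the range of $\Pi_i$. This proves (1).

Next, apply (12) to the gradients of $f^{\rm osc}$. With (8) and (E2), we get
$$\|\nabla F_S(w_k)\|\le\frac{2\beta_0r}{\sqrt q}+5T^{-3}+\frac1{8\sqrt b}\le\frac1{4\sqrt b}.$$
Each $\|\nabla f_i\|$ is at least $\frac14$, because of the coordinate $v$. This proves (2). ∎

Thus the problem is $(b,q)$-diverse for every choice of $\omega$. From now on the batch-size is $B$.

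### B.3 One Iteration of the Oscillator

Let $u=\xi_k/\|\xi_k\|$, with $u=e$ if $\xi_k=0$. Put $p_{ii}=p$, and $p_{ii'}=p^2$ for distinct positions $i,i'$ in the batch. Call iteration $k$ *good* if
$$\sum_i\big|\|P_iu\|^2-p\big|\le\theta Bp,\qquad \sum_{i,i'}\big|\langle P_iu,P_{i'}u\rangle-p_{ii'}\big|\le\theta B^2p^2,\qquad \sum_i\langle e,P_ie\rangle\ge\frac{Bp}2.\tag{13}$$

Condition on a sample satisfying (E1) and on the past. For $i\ne i'$,
$$\langle P_iu,P_{i'}u\rangle-p^2=\langle P_iu,(P_{i'}-pI)u\rangle+p\langle u,(P_i-pI)u\rangle.$$
The draws are independent, so by (E1) this has $L^2$ norm at most $2\sqrt{2/D}$. The deviations $\|P_iu\|^2-p$ and $\langle e,P_ie\rangle-p$ have $L^2$ norm at most $\sqrt{2/D}$. The Minkowski and Markov inequalities then give
$$\mathbb P(\text{iteration }k\text{ is not good})\le\frac{18}{D\theta^2p^4}.\tag{14}$$

Define the *amplitude* of a vector $\xi$ to be $\sqrt p\,\|\xi\|/r$. Let $s$ be the amplitude of $\xi_k$. Let $\tilde\xi$ be the right side of (10) without the seed, and let $\tilde s$ be its amplitude.

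**Lemma 6.** *In a good iteration with $s\le3/2$,*
$$\min\Big\{s\sqrt{1+\alpha\delta/11},\ \frac13\Big\}\le\tilde s\le\frac32-\frac\alpha{10}.$$
*In a good iteration, a nonzero seed has amplitude between $T^{-19}$ and $\alpha/10$.*

*Proof.* Let $\lambda=1/\max\{1,s\}$. We have $\|P_i\xi_k\|^2/r^2=s^2\|P_iu\|^2/p$, and the map $t\mapsto1/\max\{1,\sqrt t\}$ is $\frac12$-Lipschitz. Hence
$$|\lambda_i-\lambda|\le\tfrac98\big|\|P_iu\|^2/p-1\big|+2\theta.$$
So $\sum_i|\lambda_i-\lambda|\le4\theta B$, and also $0\le\lambda_i\le2$. By (13),
$$\sum_i\lambda_i\|P_iu\|^2=(\lambda+O(\theta))Bp,$$
$$\Big\|\sum_i\lambda_iP_iu\Big\|^2=p^2\Big(\sum_i\lambda_i\Big)^2+p(1-p)\sum_i\lambda_i^2+O(\theta B^2p^2)=(\lambda^2+O(\theta))Bp\big(1+(B-1)p\big).$$
The implied constants are absolute. For small $c_1$, it follows that
$$\tilde s^2=s^2\big(1-2\alpha\lambda+\alpha\kappa_0\lambda^2+\mathrm{err}\big),\qquad|\mathrm{err}|\le\alpha\delta/200.$$

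If $s\le1$, then $\lambda=1$, and the bracket lies in $[1+\alpha\delta/11,\ 1.24]$.

If $1<s\le\frac32$, then
$$s^2+\alpha(2-2s)\le\tilde s^2\le s^2+\alpha(2.112-2s).$$
The left side is at least $s^2-4.2(s-1)\ge0.15>\frac19$. The right side is convex in $s$, so it is at most $\max\{1.24,\ 2.25-0.88\alpha\}$.

In both cases $\tilde s^2\le2.25-0.48\alpha$, which gives the upper bound on $\tilde s$.

Finally, (13) gives $Bp/2\le\|\sum_iP_ie\|\le B$. By (8), the amplitude of a nonzero seed is at least $p^{3/2}T^{-17}/2\ge T^{-19}$ and at most $T^{-13}\le\alpha/10$. ∎

### B.4 Proof of Theorem 3

An iteration that is not good may destroy the oscillation, so we seed it repeatedly. Let
$$\ell=1+\Big\lceil\frac{38\log T}{\log(1+\alpha\delta/11)}\Big\rceil.$$
By (7), $\ell\le C(1+q/B)\delta^{-1}\log T$. By (3), $K\ge40\ell$.

Among the iterations $K/4\le k<K/2$, choose at least $K/(20\ell)$ disjoint *phases*, each of $3\ell$ consecutive iterations. If $k$ is the $(\ell+1)$-st iteration of a phase, let $\omega_{kB}$ be an independent random sign. Set all other $\omega_t$ to zero. We bound the test error on average over these signs. Some fixed choice of signs then satisfies the same bound.

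**The oscillation persists.** Condition on a sample satisfying (E1), and consider the process (10)–(11). Call a phase *successful* if all of its iterations are good and its seed has nonnegative inner product with $\tilde\xi$. By (14), for large $C_1$, this has probability at least
$$\frac12-\frac{54\,\ell}{D\theta^2p^4}\ge\frac14.$$

We claim that a successful phase contains at least $\ell$ iterations with $s\ge\frac13$. This is clear if $s>\frac32$ in each of its first $\ell$ iterations. Otherwise $s\le\frac32$ in one of them, and by Lemma 6 this bound persists for the rest of the phase. After the seeded iteration, $s\ge T^{-19}$. By Lemma 6 and the choice of $\ell$, after $\ell-1$ further iterations we have $s\ge\frac13$. This remains true during the last $\ell$ iterations, which proves the claim.

**The oscillation moves $y$.** Call a draw in a phase a *push* if $H(P_i\xi_k/r)\ge1/36$. In a good iteration, at least $B/2$ draws have $\|P_iu\|^2\ge p/2$, by (13). If $s\ge\frac13$, each of these is a push. Let $M_h$ be the number of pushes of class $h$. Then
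$$\mathbb E\sum_hM_h\ge\frac K{20\ell}\cdot\frac14\cdot\frac{\ell B}2\ge\frac T{320}.$$
Now remove the conditioning. Since $\sum_hM_h\le T$, Lemma 4 gives $\mathbb E[\mathbf 1_{\mathcal G}\sum_hM_h]\ge T/400$.

As long as $t_{h,k}\le\tau/72$, every push of class $h$ has $\phi_i'\ge1/72$. By (8) and (11), for all $k\ge K/2$,
$$t_{h,k}\ge\min\Big\{\frac\tau{72},\ \frac{c_1^3\,q\tau}{216\,T}M_h\Big\}.$$
On $\mathcal G$ we have $M_h\le2T/q$, so the second term is the smaller one. Let $\bar t_h=\frac1K\sum_{k<K}t_{h,k}$. At least a third of the indices $k<K$ satisfy $k\ge K/2$, and $Q\le3q$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1Q\sum_h\bar t_h\Big]\ge c\,\tau.$$

**The test error is large.** At least half of all labels lie outside $V$, since $|V|\le n=m/2$. Lemmas 3 and 5, inequality (9) and Jensen's inequality give
$$\epsilon_{\rm test}\ge\mathbb E\Big[\mathbf 1_{\mathcal G}\,\frac1Q\sum_h\frac1{16\beta}H\Big(\frac{2\beta\bar t_h}5\Big)\Big]\ge\frac{H(c\beta\tau)}{16\beta}\ge c\min\{\tau,\beta\tau^2\}.$$
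The same bound holds for $w_K$, because $t_{h,K}\ge\bar t_h$. The dimension is $ND+Q(N+m)+1=O(nD)$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

Take $b=B$. Then $B=\Theta(\sqrt T)$ and $\delta\to\zeta/(1+\zeta)$, so (3) holds for large $n$. Also $\tau^2\ge\delta/q\ge\zeta/(3q)$ for large $n$. Theorem 3 gives the problem and the third claim.

This problem is $(B,q)$-diverse for every batch-size up to $B$, and $\nu\le2$ for each of them. For batch-sizes up to $B^*$, the penalty is zero. Theorem 2 gives the first two claims. ∎

### C.2 Proof of Corollary 2

In this proof, implied constants may depend on $\beta$ and $q$.

For the upper bound, choose $\gamma=\Theta(1/B)$ so that $\kappa=2$. Then $\Phi=0$ and $\epsilon_0=O(B/T+T/(Bn))=O(B/T)$. Apply Theorem 2.

For the lower bound, suppose first that $\kappa>4$. Then $\delta\ge\frac12$ and $\gamma\ge4/(\beta B)$. Theorem 3 gives $\epsilon_{\rm test}=\Omega(T/B^2)$. This is $\Omega(B/T)$, because $B^3\le T^2$.

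Now suppose that $\kappa\le4$, so that $\gamma\le4q/(\beta B)$. With $h$ and $\varsigma$ as in Appendix B, consider the loss on $\mathbb R^2$
$$f(u,v;z)=\lambda\,\mathbf 1\{h=1\}H(u-1)+\frac{\varsigma v}4,\qquad \lambda=\min\Big\{\beta,\ \frac1{2\gamma T},\ \frac1{8\sqrt B}\Big\}=\Omega(B/T).$$
Its population risk is minimized at $(1,0)$. On the event (E2) with $b=B$, condition (1) follows as in (12). Condition (2) follows from $\|\nabla F_S\|\le1/(4\sqrt B)$ and $\|\nabla f_i\|\ge\frac14$. Every iterate has $u\le\gamma T\lambda\le\frac12$. Hence $\epsilon_{\rm test}\ge\lambda/(8Q)=\Omega(B/T)$. ∎
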